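# Exact Convergence Guarantees for Dynamic Boltzmann Softmax Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. (2019) proved that value iteration with the dynamic Boltzmann softmax (DBS) operator converges when the inverse temperature $\beta_t$ tends to infinity, with an error bound driven by $1/\beta_t$. We determine the worst-case error exactly, for every schedule, every number of steps and every set of admissible action gaps. For $\beta_t=t^p$ we obtain matching upper and lower bounds on the iteration complexity. On each fixed MDP, they reduce the term $\epsilon^{-1/p}$ to $\log^{1/p}(1/\epsilon)$. We then show that the iterates converge even when $\beta_t$ has a finite limit, provided that the limit exceeds an explicit critical value. This value is exact for all discount factors $\gamma\ge0.95$: at or below it, a three-state MDP can oscillate forever. The same critical value governs DBS Q-learning.

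## 1 Introduction

Planning and learning algorithms must summarize the action values at a state by a single number. The Boltzmann softmax is a common alternative to the maximum, since it is smooth and reduces overestimation (Song et al., 2019). However, it can expand distances, and its Bellman equation can have several solutions (Asadi and Littman, 2017).

Pan et al. (2019) addressed this difficulty by letting the inverse temperature vary with time. Their main theorem states that $\beta_t\to\infty$ implies $V_t\to V^*$. It follows from their bound

$$\|V_t-V^*\|\le\gamma^t\|V_0-V^*\|+\log|\mathcal A|\sum_{k=1}^t\frac{\gamma^{t-k}}{\beta_k}.\tag{1}$$

This bound leaves two questions open. The first is the true speed of convergence. In their experiments $\beta_t=t^2$ performs like the standard Bellman operator, whereas (1) gives only $O(t^{-2})$. The second is how large a bounded $\beta_t$ must be for the iterates to converge at all.

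We approach both questions by tracking an interval that contains all entries of $V_t-V^*$. Although the operator is neither monotone nor non-expansive, the worst-case width of this interval obeys an exact scalar recursion.

Our contributions are the following:

- We replace (1) by the exact worst-case error (Theorem 1).
- We show that on each MDP the terms $1/\beta_k$ can be replaced by $e^{-\Delta\beta_k}$, where $\Delta$ is the smallest positive action gap (Theorem 2). We also determine the complexity of power schedules up to a factor that depends only on the exponent (Theorem 3).
- We weaken the hypothesis $\beta_t\to\infty$ to a finite threshold for convergence of the iterates, in both planning and learning. We prove that the threshold is exact for commonly used discount factors (Theorems 4 and 5).

None of these results assumes a unique optimal policy or restricts the transition kernel.

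## 2 Preliminaries

We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$ and optimal value functions $V^*$ and $Q^*$. We write

$$n=|\mathcal A|\ge2,\qquad m=n-1,\qquad H=\frac1{1-\gamma}.$$

The norm $\|\cdot\|$ is the maximum norm, and inequalities between vectors hold entrywise. Given parameters $\beta_t>0$, DBS value iteration is

$$Q_t=r+\gamma PV_{t-1},\qquad V_t(s)=\mathrm{boltz}_{\beta_t}(Q_t(s,\cdot)),\qquad \mathrm{boltz}_\beta(q)=\frac{\sum_aq_ae^{\beta q_a}}{\sum_ae^{\beta q_a}}.$$

Since $\mathrm{boltz}_\beta$ is an average, $\|V_t\|\le\max\{\|V_0\|,H\|r\|\}$ for all $t$.

The *gap* of an action is $g(s,a)=V^*(s)-Q^*(s,a)$. For a closed set $\Gamma\subseteq[0,\infty)$ containing $0$, let $\mathcal M(\Gamma)$ be the class of MDPs, with the given $n$ and $\gamma$, whose gaps all lie in $\Gamma$. We put $\mathcal M_\Delta=\mathcal M(\{0\}\cup[\Delta,\infty))$. Thus $\mathcal M_0$ contains all MDPs, and each MDP belongs to $\mathcal M_\Delta$ for some $\Delta>0$.

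Define $f(y)=my/(e^y+m)$. For all real $q$ and $z$,

$$\mathrm{boltz}_\beta(q,q-z,\dots,q-z)=q-f(\beta z)/\beta.\tag{2}$$

Let $\omega>0$ solve $\omega e^{\omega+1}=m$, so that $\omega=W(m/e)$ for the Lambert function $W$. The derivative $f'(y)$ has the sign of $m-(y-1)e^y$. Hence $f$ increases up to $y=1+\omega$, where it equals $\omega$, and decreases afterwards. We set

$$\psi(x)=\max_{y\ge x}f(y)=f(\max\{x,1+\omega\}).$$

We have $\omega\ge W(1/e)>0.278$. Also $\frac14\log n<\omega<\log n$, where the lower bound follows from $n\le e^\omega(1+e\omega)$.

## 3 Sharp Analysis of Dynamic Boltzmann Softmax Updates

We first analyze value iteration, and then carry the result for bounded parameters over to Q-learning.

### 3.1 Value Iteration with DBS Updates

#### 3.1.1 Theoretical Analysis

Fix $\Gamma$, and for $w\ge0$ define

$$\lambda_\beta(w)=\max\{f(\beta z)/\beta:\ g\in\Gamma,\ g-w\le z\le g\}.$$

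The maximum is attained, because the admissible $z$ form a closed set containing $0$ and $f$ vanishes at $+\infty$. We always have $0\le\lambda_\beta(w)\le\omega/\beta$. For the class $\mathcal M_\Delta$,

$$\lambda_\beta(w)=\psi\big(\beta(\Delta-w)\big)/\beta.\tag{3}$$

**Proposition 1.** *Consider an MDP in $\mathcal M(\Gamma)$, and suppose that $-l\le Q-Q^*\le u$ for scalars $l,u$. Then for every state $s$,*

$$-l-\lambda_\beta(l+u)\le\mathrm{boltz}_\beta(Q(s,\cdot))-V^*(s)\le u.$$

*Proof.* The upper bound holds because an average does not exceed the maximum.

For the lower bound, put $c=\lambda_\beta(l+u)$ and $z_a=V^*(s)-l-Q(s,a)$. Then $g(s,a)-l-u\le z_a\le g(s,a)$, so $f(\beta z_a)/\beta\le c$. Rearranging gives

$$(z_a-c)e^{-\beta z_a}\le c/m\qquad\text{for every }a.$$

An optimal action $a^*$ has $z_{a^*}\le0$, so its term is at most $-c$. Adding the other $m$ terms, we obtain $\sum_a(z_a-c)e^{-\beta z_a}\le0$. The Boltzmann weights of $Q(s,\cdot)$ are proportional to $e^{-\beta z_a}$. The weighted mean of the $z_a$ is therefore at most $c$, which is the claim. ∎

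**Theorem 1 (Exact error of value iteration with the DBS operator).** *Fix a schedule $(\beta_t)$ and $D\ge0$, and define*

$$w_0=2D,\qquad w_t=\gamma w_{t-1}+\lambda_{\beta_t}(\gamma w_{t-1}).\tag{4}$$

*For every MDP in $\mathcal M(\Gamma)$, every $V_0$ with $\|V_0-V^*\|\le D$, and every $t$,*

$$\|V_t-V^*\|\le w_t-\gamma^tD=\gamma^tD+\sum_{k=1}^t\gamma^{t-k}\lambda_{\beta_k}(\gamma w_{k-1}).\tag{5}$$

*For every $T$, there is such an MDP and such a $V_0$ for which equality holds at all $t\le T$.*

*Proof.* We show by induction that

$$\gamma^tD-w_t\le V_t-V^*\le\gamma^tD.\tag{6}$$

This holds at $t=0$. If it holds at $t-1$, then $-l\le Q_t-Q^*\le u$ with $u=\gamma^tD$ and $l=\gamma w_{t-1}-u$. Proposition 1 now gives (6) at time $t$. Since $w_t\ge2\gamma^tD$, inequality (5) follows.

For equality, choose $g_k\in\Gamma$ and $\theta_k\in[0,1]$ such that $z_k=g_k-\theta_k\gamma w_{k-1}$ attains the maximum defining $\lambda_{\beta_k}(\gamma w_{k-1})$. Take states $\bot,s_0,\dots,s_T$, where $\bot$ and $s_0$ are absorbing with reward $0$. At $s_k$, for $k\ge1$:

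- Action $1$ has reward $0$ and leads to $s_{k-1}$.
- Every other action has reward $-g_k$. It leads to $\bot$ with probability $\theta_k$, and to $s_{k-1}$ otherwise.

Then $V^*=0$ and all gaps lie in $\Gamma$. Set $V_0(\bot)=D$, $V_0(s_0)=-D$, and $V_0=0$ elsewhere. Clearly $V_k(\bot)=\gamma^kD$.

We claim that $V_k(s_k)=\gamma^kD-w_k$, which is true for $k=0$. If it is true for $k-1$, then

$$Q_k(s_k,1)=\gamma^kD-\gamma w_{k-1},\qquad Q_k(s_k,a)=Q_k(s_k,1)-z_k\quad(a\ne1).$$

Identity (2) gives the claim for $k$. ∎

Since $\lambda_\beta\le\omega/\beta<(\log n)/\beta$, the bound (5) is strictly smaller than (1) for every MDP, every schedule and every $t\ge1$. Taking $\Gamma=[0,\infty)$ shows that $\omega$ is the optimal constant in (1). On a given MDP, the order of the error improves as well. The remaining proofs are in the appendices.

**Theorem 2 (Convergence on a given MDP).** *Consider an MDP with at least one suboptimal action, and let $\Delta$ be its smallest positive gap. Let $V_0$ be arbitrary.*

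*(a) $V_t\to V^*$ if and only if $\beta_t\to\infty$.*

*(b) If $\beta_t\to\infty$, monotonically or not, then as $t\to\infty$,*

$$\|V_t-V^*\|=O\Big(\gamma^t+\sum_{k=1}^t\gamma^{t-k}e^{-\Delta\beta_k}\Big).$$

*A one-state MDP attains this order for every such schedule.*

*(c) Suppose also that $\beta_t-\beta_{t-1}\to c$, where $\rho=\gamma e^{c\Delta}<1$. Then*

$$e^{\Delta\beta_t}(V^*-V_t)\to(I-\rho\bar P)^{-1}\bar g\ne0,\qquad\bar g(s)=\Delta\,\frac{\#\{a:g(s,a)=\Delta\}}{\#\{a:g(s,a)=0\}},$$

*where $\bar P$ is the transition matrix of the policy that is uniform over the optimal actions.*

By (b), the classical rate $O(\gamma^t)$ holds throughout $\mathcal M_\Delta$ exactly when $\sum_k\gamma^{-k}e^{-\Delta\beta_k}<\infty$. In particular, $\beta_t=t^p$ with any $p>1$ gives the rate $O(\gamma^t)$ on every MDP. To draw this conclusion from (1), one needs exponentially growing parameters. For $p<1$, part (c) shows that the error is $\Theta(e^{-\Delta t^p})$.

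We next give a non-asymptotic rate in which every parameter is explicit.

**Theorem 3 (Optimal convergence rate for power schedules).** *Let $\beta_t=t^p$ with $p>0$, and let $\gamma\ge\frac12$, $0\le\Delta\le1$ and $0<\epsilon\le\frac14$. Let $N$ be the least integer such that $\|V_t-V^*\|\le\epsilon$ for all $t\ge N$, all MDPs in $\mathcal M_\Delta$ with $\|r\|\le1$, and all $\|V_0\|\le H$. With $d=\max\{\Delta,4\epsilon\}$,*

$$N=\Theta\left(H\log\frac H\epsilon+\Big(\frac{H\log n+\log(d/\epsilon)}{d}\Big)^{1/p}\right).$$

*The implied constants depend only on $p$, and the lower bound needs only two states.*

Theorem 1 also gives an improvement in order that does not depend on the sizes of the gaps. For $\beta_t=t$ the right side of (1) is not summable, but the true errors are.

**Corollary 1 (Total error of the linear schedule).** *Let $\beta_t=t$ and $\|V_0-V^*\|\le D$. If the MDP has $K$ distinct positive gaps, so that $K\le m|\mathcal S|$, then*

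$$\sum_{t\ge0}\|V_t-V^*\|\le HD+KH\omega\big(5+\log(H^2+8HD+4)\big).$$

We now drop the assumption $\beta_t\to\infty$. Define

$$G(y)=y+\gamma H\psi(y),\qquad\bar y=\min\{y\ge1+\omega:\ 2\gamma Hm\,ye^{-y}\le1\},\qquad x_c=\max_{y\le\bar y}G(y).$$

The number $x_c$ is finite and depends only on $n$ and $\gamma$. Given $\beta$ and $\Delta$, let $y_\beta$ be the least real solution of $G(y)=\beta\Delta$.

**Theorem 4 (Critical inverse temperature).** *Let $\Delta\ge0$ and $\beta_t\to\beta\in(0,\infty)$.*

*(a) For every MDP in $\mathcal M_\Delta$ and every $V_0$,*

$$\limsup_{t\to\infty}\|V_t-V^*\|\le H\psi(y_\beta)/\beta.$$

*For $\beta_t\equiv\beta$, a two-state MDP attains equality. The bound equals $H\omega/\beta$ exactly when $\beta\Delta\le1+H\omega$.*

*(b) If $\beta\Delta>x_c$, then on every MDP in $\mathcal M_\Delta$ the update with parameter $\beta$ has a unique fixed point $V_\beta$. The iterates converge to $V_\beta$ from every $V_0$, and*

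$$0\le V^*-V_\beta\le\sqrt e\,Hm\Delta\,e^{-\beta\Delta}.$$

*(c) Suppose that*

$$\gamma\ge2/3\quad\text{and}\quad\gamma H\omega\ge5.\tag{7}$$

*If $\beta\Delta\le x_c$, then there is a deterministic three-state MDP in $\mathcal M_\Delta$ on which the iteration with $\beta_t\equiv\beta$ has a non-constant orbit of period two.*

*(d) As $\gamma\to1$, uniformly in $n$, we have $x_c=1+\dfrac{\omega}{1-\gamma}+O(1-\gamma)$.*

Condition (7) holds for all $n$ when $\gamma\ge0.95$, and for all $n\ge4$ when $\gamma\ge0.9$. Under (7), Boltzmann value iteration with $\beta>0$ therefore converges throughout $\mathcal M_\Delta$ **if and only if** $\beta\Delta>x_c$. Outside (7), we prove only that this condition is sufficient.

The error changes abruptly near the threshold. For $\gamma=0.99$ and $n=4$ we have $x_c\approx61.4$. The worst limiting error is about $0.98\Delta$ at $\beta\Delta=61.3$, and is below $10^{-23}\Delta$ at $\beta\Delta=61.5$.

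#### 3.1.2 Relation to Existing Results

The table compares our guarantees with those of Pan et al. (2019). The complexity row omits the common term $H\log(H/\epsilon)$.

| | Pan et al. | This paper |
|---|---|---|
| Error added at step $k$ | at most $(\log n)/\beta_k$ | $\lambda_{\beta_k}(\gamma w_{k-1})$, exact in the worst case |
| Fixed MDP, $\beta_t=t^p$, $p>1$ | $O(t^{-p})$ | $O(\gamma^t)$ |
| Complexity, $\beta_t=t^p$ | $O\big((\frac{H\log n}{\epsilon})^{1/p}\big)$ | $\Theta\big((\frac{H\log n+\log(d/\epsilon)}{d})^{1/p}\big)$ |
| Limiting error, fixed $\beta$ | at most $H(\log n)/\beta$ | $H\psi(y_\beta)/\beta$, exact in the worst case |
| Iterates converge when | $\lim\beta_t=\infty$ | $\lim\beta_t\in(x_c/\Delta,\infty]$ |

Exponentially small bias at a *fixed* temperature is already known. Song et al. (2019) showed that the softmax Bellman operator approaches the standard one exponentially fast in $\beta$, without establishing convergence of its iterates.

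The closest recent work is Lu et al. (2026). For irreducible average-reward MDPs, they bound the bias of the Boltzmann fixed point by $Ce^{-\beta\Delta}$ and identify the uniform optimal policy as the limiting policy. Their uniqueness result requires an identification assumption on the kernel, which they suggest may be relaxed for large $\beta$. In the discounted setting, Theorem 4 gives uniqueness and global convergence without any such assumption. It also shows that the worst-case bias gains nothing from the gap until $\beta\Delta$ exceeds $1+H\omega$.

### 3.2 Q-learning with DBS Updates

At step $t$, DBS Q-learning selects a pair $(s_t,a_t)$, observes $s'_t\sim P(\cdot\mid s_t,a_t)$, and sets

$$Q_{t+1}(s,a)=Q_t(s,a)+\alpha_t(s,a)\big[r(s,a)+\gamma\,\mathrm{boltz}_{\beta_t}(Q_t(s'_t,\cdot))-Q_t(s,a)\big].$$

The step sizes $\alpha_t(s,a)\in[0,1]$ are chosen before $s'_t$ is drawn, and vanish unless $(s,a)=(s_t,a_t)$. Pan et al. (2019) proved convergence when $\beta_t\to\infty$. The finite threshold suffices here too.

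**Theorem 5 (Convergence of DBS Q-learning with bounded parameters).** *Consider an MDP in $\mathcal M_\Delta$ and a schedule $\beta_t\to\beta\in(0,\infty)$. Suppose that $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ almost surely for every pair. Then almost surely*

$$\limsup_{t\to\infty}\|Q_t-Q^*\|\le\gamma H\psi(y_\beta)/\beta.$$

*If $\beta\Delta>x_c$, then $Q_t\to r+\gamma PV_\beta$ almost surely, from every $Q_0$. If (7) holds and $\beta\Delta\le x_c$, then on some MDP in $\mathcal M_\Delta$ two initializations lead to different limits under $\beta_t\equiv\beta$.*

## 4 Related Work

Asadi and Littman (2017) exhibited an MDP with two Boltzmann fixed points. Under (7), Theorem 4 determines the values of $\beta\Delta$ for which such examples exist in $\mathcal M_\Delta$. For Boltzmann Q-learning with a fixed parameter, Jeong and Lee (2024) and Lee and Na (2024) bound the distance to $Q^*$ up to a residual term of order $1/\beta$. Theorem 5 gives convergence to a point above the threshold.

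Smirnova and Dohmatob (2019) studied regularized dynamic programming with a decaying temperature. As in (1), their bounds are linear in the temperature. Müller and Cayci (2024) obtained optimal exponential rates for the bias of entropy regularization, which corresponds to the log-sum-exp operator. Whitehouse et al. (2025) used the absence of softmax bias at ties for statistical inference.

Several of our tools have earlier sources. The optimization that produces $\omega$ is familiar from multinomial logit pricing (Li and Huh, 2011), and we do not claim the scalar inequality $\max-\mathrm{boltz}_\beta\le\omega/\beta$ as new. The chain in Theorem 1 resembles the lower-bound examples for approximate value iteration (Scherrer and Lesner, 2012). There an adversary supplies the errors, while here the operator must generate them itself. The use of shrinking boxes to analyze Q-learning follows Tsitsiklis (1994).

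## 5 Conclusion

One scalar recursion describes the worst-case behavior of DBS value iteration exactly. It yields optimal rates for growing schedules and a critical inverse temperature for bounded ones. Two problems remain open: the exact critical value when (7) fails, and the exact finite-time worst case when the number of states is fixed.

## A Convergence on a Given MDP

We prove Theorem 2. Let $\delta_t=V^*-V_t$, let $\pi_t$ be the Boltzmann policy of $Q_t$, and let $P_t$ be its transition matrix. Then

$$\delta_t=b_t+\gamma P_t\delta_{t-1},\qquad b_t(s)=\sum_a\pi_t(a\mid s)g(s,a).\tag{8}$$

**Part (a).** If $\beta_t\to\infty$, then $w_t\le\gamma w_{t-1}+\omega/\beta_t$ gives $w_t\to0$. Conversely, if $\delta_t\to0$, then $b_t\to0$ by (8). A pair $(s,a)$ with gap $\Delta$ gives

$$b_t(s)\ge\frac\Delta n\exp\big(-\beta_t(\Delta+2\|\delta_{t-1}\|)\big),$$

so $\beta_t\to\infty$.

**Part (b).** Put $\sigma_t=\gamma^t+\sum_{k\le t}\gamma^{t-k}e^{-\Delta\beta_k}$, and apply Theorem 1 to $\mathcal M_\Delta$. For large $t$ we have $w_{t-1}\le\Delta/2$ and $\beta_t\Delta/2\ge1+\omega$. Then (3) gives

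$$\lambda_{\beta_t}(\gamma w_{t-1})\le m\Delta\,e^{-\beta_t(\Delta-w_{t-1})}.$$

If $\beta_tw_{t-1}\le1$, the right side is at most $em\Delta e^{-\Delta\beta_t}$. Otherwise it is at most $m\Delta e^{-\Delta/(2w_{t-1})}\le8mw_{t-1}^2/\Delta$. Hence, for some $C>0$ and all large $t$,

$$w_t\le\gamma w_{t-1}+Cw_{t-1}^2+Ce^{-\Delta\beta_t}.$$

We remove the quadratic term by a change of variable. Let $\phi(w)=w+\frac{2C}{\gamma(1-\gamma)}w^2$. For small $w\ge0$,

$$\phi(\gamma w+Cw^2)=\gamma\phi(w)-Cw^2+O(w^3)\le\gamma\phi(w).$$

Near $0$, the function $\phi$ is increasing and $2$-Lipschitz. Thus $\phi(w_t)\le\gamma\phi(w_{t-1})+2Ce^{-\Delta\beta_t}$ for large $t$, and $\|\delta_t\|\le\phi(w_t)=O(\sigma_t)$.

For tightness, take one state with rewards $(0,-\Delta,\dots,-\Delta)$ and $V_0=-1$. By (2),

$$\delta_t=\gamma\delta_{t-1}+\frac{m\Delta}{e^{\Delta\beta_t}+m},\tag{9}$$

so $\delta_t\ge\min\{1,\Delta/2\}\,\sigma_t$.

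**Part (c).** The sequence $\tilde\sigma_t=e^{\Delta\beta_t}\sigma_t$ satisfies $\tilde\sigma_t=(\rho+o(1))\tilde\sigma_{t-1}+1$, so it is bounded. By (b), $x_t=e^{\Delta\beta_t}\delta_t$ is bounded, and hence $\beta_t\|\delta_{t-1}\|\to0$. It follows that

$$\pi_t(a\mid s)=(1+o(1))\frac{e^{-\beta_tg(s,a)}}{\#\{a':g(s,a')=0\}}.$$

Therefore $P_t\to\bar P$ and $e^{\Delta\beta_t}b_t\to\bar g$. Equation (8) becomes $x_t=\bar g+\rho\bar Px_{t-1}+o(1)$. Since $\rho<1$, the stated limit follows. ∎

## B Convergence Rate for Power Schedules

We prove Theorem 3.

**Upper bound.** Let

$$B=\frac{8H\omega+2\log(Hmd/\epsilon)}d,\qquad t_0=\lceil B^{1/p}\rceil,\qquad k_0=\lceil H\log(8H/\epsilon)\rceil.$$

Apply Theorem 1 from time $t_0$ with $D=2H$. All later parameters are at least $B$. After $k\ge k_0$ further steps,

$$w_k\le4H\gamma^k+H\omega/B\le\epsilon/2+d/8\le d/4.$$

This suffices if $d=4\epsilon$.

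Otherwise $d=\Delta$. Every later parameter $\beta$ satisfies $\beta\Delta/2\ge8\omega>1+\omega$. By (3), each subsequent increment in (4) is at most

$$\frac{\psi(\beta\Delta/2)}{\beta}\le\frac{m\Delta}2e^{-B\Delta/2}\le\frac\epsilon{2H}.$$

Thus $w_k\le\epsilon$ for all $k\ge2k_0$. In both cases $N\le t_0+2k_0$. Since $\omega<\log n$ and $\log(Hm)=O(H\log n)$, the upper bound follows.

**Lower bound with one state.** Take rewards $(0,-d,\dots,-d)$ and $V_0=-H$. The error obeys (9) with $d$ in place of $\Delta$. First, $\delta_t\ge\gamma^tH$ and $\log(1/\gamma)\le2/H$, so

$$N\ge\tfrac12H\log(H/\epsilon).\tag{10}$$

Second, the increments in (9) decrease with $t$ and are at most $1$. By induction, $\delta_t\ge Hmd/(e^{d\beta_t}+m)\ge de^{-d\beta_t}$. Hence

$$d\beta_N\ge\log(d/\epsilon)\ge\log4.\tag{11}$$

**Lower bound with two states.** For $g>0$, let $L(g)$ be the following MDP on states $s$ and $\bot$. The state $\bot$ is absorbing with reward $0$. At $s$, action $1$ has reward $0$ and stays at $s$, while all other actions have reward $-g$ and lead to $\bot$. Then $V^*=0$ and the only positive gap is $g$. If $V_0(\bot)=0$, identity (2) shows that $\delta_t=-V_t(s)$ satisfies

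$$\delta_t=\gamma\delta_{t-1}+f(y_t)/\beta_t,\qquad y_t=\beta_t(g-\gamma\delta_{t-1}).\tag{12}$$

Take $g=\delta_0=d$, and put $\chi(y)=y-f(y)=ye^y/(e^y+m)$. Then

$$d-\delta_t=\frac{\chi(y_t)}{\beta_t},\qquad\frac{y_1}{\beta_1}=\frac dH,\qquad\frac{y_{t+1}}{\beta_{t+1}}=\frac dH+\gamma\frac{\chi(y_t)}{\beta_t}.\tag{13}$$

On $[0,\infty)$ the function $\chi$ is increasing, with $0\le\chi(y)\le y$ and $\chi(1+\omega)=1$. In particular, (13) gives $0\le y_t\le t\beta_td/H$.

Choose an integer $t_p\ge1$ with $(1+1/t_p)^p\le9/8$. Suppose, for a contradiction, that $d\beta_N\le H\omega/(2t_p)$. Then $y_t\le\omega/2$ for $t\le\min\{t_p,N\}$. If $t_p\le t<N$ and $y_t\le1+\omega$, then (13) and $\omega>1/4$ give

$$y_{t+1}\le\omega/2+9/8\le1+\omega.$$

Hence $y_N\le1+\omega$. By (11) and (13),

$$\delta_N\ge d-1/\beta_N\ge d(1-1/\log4)>d/4\ge\epsilon,$$

which contradicts the definition of $N$. Therefore $dN^p>H\omega/(2t_p)>H(\log n)/(8t_p)$. Together with (10) and (11), this proves the lower bound. ∎

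## C Total Error of the Linear Schedule

We prove Corollary 1. Apply Theorem 1 with $\Gamma$ equal to the set of gaps of the MDP. Since $t\gamma^t\le H$, and $t/k\le1+t-k$ for $1\le k\le t$,

$$t\gamma w_{t-1}\le2Dt\gamma^t+\omega\sum_{k<t}\gamma^{t-k}\frac tk\le2DH+\omega H^2.$$

Put $X=2DH+\omega H^2+\log m$, so that $X\ge\omega$. For $z>0$, the quantity $f(tz)/t$ is at most each of $z$, $\omega/t$ and $mze^{-tz}$. Hence

$$\lambda_{\beta_t}(\gamma w_{t-1})\le\sum_{g\in\Gamma\setminus\{0\}}\min\{g,\ \omega/t,\ ge^{X-tg}\}.$$

Each summand is non-increasing in $t$. With the substitution $x=tg$, its sum over $t\ge1$ is at most

$$\int_0^\infty\min\{1,\omega/x,e^{X-x}\}\,dx\le\omega+\omega\log(X/\omega)+1.$$

Now sum (5) over $t$, and use $1+\omega\le5\omega$ and $X/\omega\le H^2+8HD+4$. ∎

## D The Critical Inverse Temperature

Fix an MDP in $\mathcal M_\Delta$, and define

$$(F_\beta Q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\mathrm{boltz}_\beta(Q(s',\cdot)),$$

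$$l_\beta=\Delta-\frac{y_\beta}\beta=\frac{\gamma H\psi(y_\beta)}\beta,\qquad\mathcal K=\{Q:-l_\beta\le Q-Q^*\le0\}.$$

By (3), $\lambda_\beta(l_\beta)=\psi(y_\beta)/\beta$. Proposition 1 therefore gives, for $Q\in\mathcal K$,

$$0\le V^*(s)-\mathrm{boltz}_\beta(Q(s,\cdot))\le H\psi(y_\beta)/\beta.\tag{14}$$

In particular, $F_\beta$ maps $\mathcal K$ into itself. The next proposition covers both planning and learning.

**Proposition 2.** *Let $(Q_t)$ be a bounded sequence such that, in every entry,*

$$\liminf F_\beta Q_t\le\liminf Q_t\le\limsup Q_t\le\limsup F_\beta Q_t.\tag{15}$$

*Then the distance from $Q_t$ to $\mathcal K$ tends to $0$. If $\beta\Delta>x_c$, then $F_\beta$ has a unique fixed point $Q_\beta$, this point lies in $\mathcal K$, and $Q_t\to Q_\beta$.*

*Proof. Step 1: attraction.* Let $u$ and $l$ be the least non-negative numbers with $\limsup(Q_t-Q^*)\le u$ and $\liminf(Q_t-Q^*)\ge-l$. For large $t$, apply Proposition 1 with $l+\eta$ and $u+\eta$. Using (15) and letting $\eta\downarrow0$, we obtain

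$$u\le\gamma u,\qquad l\le\gamma l+\gamma\psi\big(\beta(\Delta-l-u)\big)/\beta.$$

So $u=0$, and the second inequality becomes $G(\beta(\Delta-l))\ge\beta\Delta$. The function $G$ is continuous and tends to $-\infty$ at $-\infty$, so $G<\beta\Delta$ to the left of $y_\beta$. Hence $\beta(\Delta-l)\ge y_\beta$, that is, $l\le l_\beta$.

*Step 2: contraction on $\mathcal K$.* Let $\beta\Delta>x_c$. Then $y_\beta>\bar y$, so

$$2\gamma Hm\,y_\beta e^{-y_\beta}<1,\qquad\beta l_\beta=\gamma Hf(y_\beta)<\tfrac12.\tag{16}$$

Take $Q\in\mathcal K$, put $q=Q(s,\cdot)$, and let $\pi_a$ be the Boltzmann weights of $q$. The partial derivatives of $\mathrm{boltz}_\beta$ at $q$ are

$$\partial_a=\pi_a\big(1+\beta(q_a-\mathrm{boltz}_\beta(q))\big),\qquad\sum_a\partial_a=1.$$

If $a$ is optimal, then $q_a-\mathrm{boltz}_\beta(q)\ge-l_\beta$, so $\partial_a>0$ by (16). If $a$ is suboptimal, then $z=\beta(\max_{a'}q_{a'}-q_a)\ge y_\beta>1$. In that case

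$$\partial_a\ge-\pi_az\ge-ze^{-z}\ge-y_\beta e^{-y_\beta}.$$

There are at most $m$ suboptimal actions, so (16) gives

$$\gamma\sum_a|\partial_a|\le\tau:=\gamma(1+2my_\beta e^{-y_\beta})<\gamma+1/H=1.$$

Since $\mathcal K$ is closed, convex and invariant, $F_\beta$ is a $\tau$-contraction of $\mathcal K$. It has a fixed point $Q_\beta\in\mathcal K$.

*Step 3: convergence.* The map $F_\beta$ is uniformly continuous on bounded sets. By (15) and Steps 1 and 2,

$$\limsup\|Q_t-Q_\beta\|\le\limsup\|F_\beta Q_t-Q_\beta\|\le\tau\limsup\|Q_t-Q_\beta\|.$$

Thus $Q_t\to Q_\beta$. A constant sequence at any fixed point satisfies (15), so the fixed point is unique. ∎

We now prove Theorem 4.

**Part (a).** The iterates are bounded and satisfy $Q_{t+1}=F_{\beta_t}Q_t=F_\beta Q_t+o(1)$, so (15) holds. Proposition 2 and (14) give the bound.

For equality, consider the recursion (12) with $\beta_t\equiv\beta$. Substitution shows that

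$$y+\gamma Hf(y)=\beta g\quad\Longrightarrow\quad\delta=Hf(y)/\beta\ \text{ is a fixed point of (12).}\tag{17}$$

Distinct solutions $y$ give distinct fixed points, because $y=\beta(g-\gamma\delta)$. Take $y=\max\{y_\beta,1+\omega\}$ and $g=l_\beta+y/\beta\ge\Delta$. Then $f(y)=\psi(y_\beta)$, so $L(g)\in\mathcal M_\Delta$ has a fixed point with error $H\psi(y_\beta)/\beta$.

Finally, $G(y)=y+\gamma H\omega$ for $y\le1+\omega$. Hence $\psi(y_\beta)=\omega$ exactly when $\beta\Delta\le G(1+\omega)=1+H\omega$.

**Part (b).** By Proposition 2, every orbit converges to the fixed point $V_\beta(s)=\mathrm{boltz}_\beta(Q_\beta(s,\cdot))$, which is therefore unique. By (16), $\beta\Delta-\frac12\le y_\beta\le\beta\Delta$. The error bound follows from (14) and $\psi(y_\beta)\le my_\beta e^{-y_\beta}$.

**Part (c).** Put $\kappa=\gamma H\omega\ge5$. For $y=1+\omega+z$ we have

$$2\gamma Hm\,ye^{-y}=2\kappa(1+\omega+z)e^{-z}.\tag{18}$$

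At $z=0$ this exceeds $1$, so $\bar y>1+\omega$. At $z=\kappa-\frac12$, that is, at $y=H\omega+\frac12$, it equals

$$\kappa(2\kappa/\gamma+1)e^{1/2-\kappa}\le\kappa(3\kappa+1)e^{1/2-\kappa}\le80e^{-9/2}<1.$$

Hence $\bar y\le H\omega+\frac12$, and

$$G(\bar y)\le\bar y+\tfrac12\le1+H\omega=G(1+\omega).$$

The maximum defining $x_c$ is therefore attained at some $y'\in[1+\omega,\bar y)$. Since $G(\bar y)\le x_c$ and $G(y)\to\infty$, there is also $y''\ge\bar y$ with $G(y'')=x_c$. At both points $\psi=f$.

Set $g=x_c/\beta\ge\Delta$. By (17), the recursion (12) has two fixed points $\delta'\ne\delta''$. Modify $L(g)$ by replacing $s$ with two copies $s_1,s_2$, and let action $1$ move from each copy to the other. The gaps are unchanged, and the error at each copy is now obtained by applying (12) to the previous error at the other copy. Start from $V_0(s_1)=-\delta'$, $V_0(s_2)=-\delta''$ and $V_0(\bot)=0$. The two values are then exchanged at every step.

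**Part (d).** Again write $\kappa=\gamma H\omega$. For $z\ge0$, a direct calculation gives

$$G(1+\omega+z)-(1+H\omega)=z-\kappa\,\frac{e^z-1-z}{e^z+\omega}.\tag{19}$$

As $\gamma\to1$ we have $\kappa\to\infty$ uniformly in $n$, and $1+\omega\le5\kappa/(\gamma H)$. Thus (18) is below $1$ at $z=\kappa/2-2$ once $\gamma$ is close to $1$. It suffices to bound (19) for $0<z\le\kappa/2-2$.

If (19) is positive at such a point, then

$$z(1+\omega+z)>(\kappa-z)(e^z-1-z)\ge(\kappa-z)z^2/2.$$

This gives $z(\kappa-z-2)<2(1+\omega)$, and so $z<4(1+\omega)/\kappa\le20/(\gamma H)$. The right side of (19) is at most $z$ and vanishes at $z=0$. Therefore $0\le x_c-1-H\omega\le20/(\gamma H)$. ∎

## E Convergence of DBS Q-Learning

We prove Theorem 5. The iterates satisfy $\|Q_t\|\le\max\{\|Q_0\|,H\|r\|\}$. Fix a pair $(s,a)$ and omit it from the notation. The update reads

$$Q_{t+1}=(1-\alpha_t)Q_t+\alpha_t(F_{\beta_t}Q_t+\xi_t),$$

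where the $\xi_t$ are bounded martingale differences, set to $0$ when the pair is not selected. Since $\sum_t\alpha_t^2<\infty$, the martingale $\sum_t\alpha_t\xi_t$ has finite total conditional variance and converges almost surely. Its tails $R_t=\sum_{k\ge t}\alpha_k\xi_k$ therefore tend to $0$.

The sequence $Y_t=Q_t+R_t$ satisfies

$$Y_{t+1}=(1-\alpha_t)Y_t+\alpha_t(F_{\beta_t}Q_t+R_t).$$

Thus $Y_t$ is a running average of terms $F_\beta Q_t+o(1)$. Because $\sum_t\alpha_t=\infty$, the weight of any fixed initial segment tends to $0$. Hence (15) holds almost surely, and Proposition 2 gives the first two claims.

For the last claim, take $L(x_c/\beta)$. The fixed points $\delta'\ne\delta''$ from Appendix D give two distinct fixed points of $F_\beta$. The MDP is deterministic, so Q-learning started at either of them remains there. ∎

## References

- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
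- N. Jeong and D. Lee. Finite-time error analysis of soft Q-learning: switching system approach. arXiv:2403.06366, 2024.
- D. Lee and H. Na. A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants. arXiv:2404.14442, 2024.
- H. Li and W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. *Manufacturing & Service Operations Management*, 2011.
- N. Lu, E. Lee, R. Ao, D. Simchi-Levi and J. Lu. Optimal value inference for reinforcement learning. arXiv:2609.09981, 2026.
- J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.
- L. Pan, Q. Cai, Q. Meng, W. Chen, L. Huang and T.-Y. Liu. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.
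- E. Smirnova and E. Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621, 2019.
- Z. Song, R. Parr and L. Carin. Revisiting the softmax Bellman operator: new benefits and new perspective. *ICML*, 2019.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.
- J. Whitehouse, Q. Chen, M. Austern and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.
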